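# Accelerated Coordinate Descent for Maximum Entropy with Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential methods train maximum entropy (Maxent) models by updating one weight at a time. With many labels, standard acceleration serves them poorly: it relies on worst-case curvatures, and momentum destroys their cheap sparse updates. We give a randomized accelerated method that avoids both losses.

Take a Gaussian prior of variance $\sigma^2$ and $n$ features with values in $[0,1]$. Up to logarithmic factors, the method updates feature $t$ at most $\sqrt{1+\sigma^2\tilde P(f_t)}$ times in expectation, where $\tilde P(f_t)$ is its empirical mean, and makes at most $n^{3/4}\sigma^{1/2}$ further updates in total. In real arithmetic, the amortized cost of an update is nearly linear in the number of nonzeros of the feature.

We also prove lower bounds for zero-respecting methods, which leave a weight at zero until they see a nonzero derivative for it. In this class our leading term cannot be improved. On some problems with signed features and label set $Y$, methods that cannot sample from the current model need nearly $\sqrt{|Y|}$ times as many steps as ours.

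## 1 Introduction

Maxent is a standard model for tagging, classification and language modeling, where the label set $Y$ is often large. Given a context $x$, it assigns to $y\in Y$ the probability

$$P_w(y|x)=\frac{S_w(x,y)}{T_w(x)},\qquad S_w(x,y)=e^{\sum_t w_tf_t(x,y)},\qquad T_w(x)=\sum_yS_w(x,y).$$

For an empirical distribution $\tilde P$, training minimizes

$$L(w)=\sum_x\tilde P(x)\log T_w(x)-\sum_tw_t\tilde P(f_t)+\frac{\|w\|^2}{2\sigma^2},\tag{1}$$

where $\tilde P(f_t)=\sum_{x,y}\tilde P(x,y)f_t(x,y)$.

Huang et al. (2009) place coordinate descent (CD) in one framework with the iterative scaling methods GIS (Darroch and Ratcliff, 1972), IIS (Della Pietra et al., 1997) and SCGIS (Goodman, 2002). They compare methods by the number of one-variable sub-problems solved and by the cost of each. We ask how small these two quantities can be made together.

Accelerated CD (Nesterov, 2012; Lee and Sidford, 2013; Allen-Zhu et al., 2016; Nesterov and Stich, 2017) is the natural candidate, but it has two drawbacks here. It charges each feature for its largest curvature over all $w$, as if every label could have probability $1/2$ at once. It also moves all weights at every step, so the stored normalizers $T_w(x)$ become invalid. An outer proximal loop restores cheap updates but keeps the worst-case curvatures (Lin et al., 2015; Pasechnyuk and Matyukhin, 2021).

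In Section 2, we give a method in which each feature pays only for its average curvature along the run. For nonnegative features, momentum ties this average to the empirical mean. In Section 3, we maintain the normalizers under momentum at polylogarithmic amortized cost. Section 4 contains comparisons and lower bounds.

The closest earlier work is by Sidford and Tian (2018), who use local coordinate curvatures and softmax-based sampling for $\ell_\infty$ regression. They and Carmon, Jin, Sidford and Tian (2020) also maintain particular sums of exponentials by Taylor expansion. Their running times depend on the dimensions, norms and sparsity of the matrix, whereas ours adapts to the empirical means. Allen-Zhu et al. (2017) use target marginals as curvatures in matrix scaling, given an $\ell_\infty$ bound on the solution. Podlipnova et al. (2026) study sparse block acceleration for entropy-regularized linear programs. We borrow the continuous-time form of acceleration from Even et al. (2021), and our rate adaptation is in the spirit of Duchi et al. (2011).

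**Notation** We assume $|Y|\ge2$ and $|f_t(x,y)|\le1$. Features may be negative unless stated otherwise. Feature $t$ is nonzero on $l_t\ge1$ pairs $(x,y)$, and $l=(l_1,\dots,l_n)$. We put

$$\#\mathrm{nz}=\sum_tl_t,\qquad f^\#=\max\Big\{1,\max_{x,y}\sum_t|f_t(x,y)|\Big\},\qquad \kappa=\sigma^2f^\#,\qquad \Delta=\log|Y|.$$

The minimizer of (1) is $w^*$, the target accuracy is $\epsilon\in(0,1/2]$, and $\mathbf e_t$ is the $t$-th unit vector. The symbol $\tilde O$ hides powers of $\log(\#\mathrm{nz}\,|Y|(1+\sigma)/\epsilon)$. Running times count operations on reals, including elementary functions and uniform random draws.

## 2 An Accelerated Sequential Method

### 2.1 The Method

We work with $F=\sigma^2L$, which is 1-strongly convex. Let

$$G_t=\nabla_tF(w),\qquad H_t=\sigma^2\sum_{x,y}\tilde P(x)P_w(y|x)\,|f_t(x,y)|.$$

Then $H_t\le\sigma^2$ and $\sum_tH_t\le\kappa$ at every $w$. As in iterative scaling, we apply $\log\alpha\le\alpha-1$ to the change of the normalizers. Since $e^u-1\le u+u^2$ for $|u|\le1$, we obtain the approximate function

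$$F(w+z\mathbf e_t)-F(w)\le G_tz+\big(H_t+\tfrac12\big)z^2\qquad(|z|\le1).\tag{2}$$

The method runs in an artificial time $\tau\in[0,K]$, and a random clock for each feature triggers its updates. Fix an absolute constant $\Gamma\ge2$ and set

$$K=\lceil2\log(16\Delta/\epsilon)\rceil,\qquad \delta=\min\Big\{\frac12,\frac{\sqrt\epsilon}{5\sigma f^\#}\Big\}.$$

> **Algorithm 1** An accelerated sequential-update method
>
> Start from $w=v=0$ and $N_t=0$. Write $\mu_t=\max\{|w_t|,|v_t|\}$.
>
> 1. At every integer time, and after every update of $t$, reset
> $$\rho_t=\sqrt{1+\sigma^2|\tilde P(f_t)|+\mu_t},\qquad a_t=\rho_t+\frac{N_t}{\Gamma K}.$$
> 2. Between updates, follow $\dot w=v-w$ and $\dot v=w-v$.
> 3. The clock of $t$ rings at a rate $\lambda_t(\tau)$ satisfying
> $$2\,(a_t+H_t/a_t)\le\lambda_t\le\Gamma\,(a_t+H_t/a_t).\tag{3}$$
> 4. When it rings, take an estimate $\hat G_t$ with $|\hat G_t-G_t|\le\delta H_t$, and update
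> $$w_t\leftarrow w_t-\hat G_t/\lambda_t^2,\qquad v_t\leftarrow v_t-\hat G_t/\lambda_t,\qquad N_t\leftarrow N_t+1.$$
>
> Output $w$ at time $K$.

Here $\lambda_t(\tau)$ and $\hat G_t(\tau)$ are defined for all $t$ and $\tau$, and are determined by the history before $\tau$. The slack allowed in steps 3 and 4 is used in Section 3.

**Basic bounds** In step 2, $w_t+v_t$ is constant and $v_t-w_t$ decays like $e^{-2\tau}$. So between resets $\mu_t$ does not increase, and it shrinks by a factor of at most $e^2$. Therefore

$$1+\sigma^2|\tilde P(f_t)|+\mu_t\le\rho_t^2\le1+\sigma^2|\tilde P(f_t)|+e^2\mu_t.\tag{4}$$

Put $D_t=1+H_t+\sigma^2|\tilde P(f_t)|+|w_t|$. By (3), (4) and the definition of $G_t$,

$$\lambda_t^2\ge4D_t,\qquad|\hat G_t|\le2D_t.\tag{5}$$

An update thus moves $w_t$ by at most $1/2$, and $v_t$ by at most $\sqrt{D_t}\le\sqrt{1+2\sigma^2+\mu_t}$. By induction,

$$\sqrt{1+2\sigma^2+\mu_t}\le\sqrt{1+2\sigma^2}+N_t/2.\tag{6}$$

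The total rate is therefore at most an affine function of $\sum_tN_t$. This count is dominated by a linear birth process, so all its moments are finite. For a smooth function of $(w,v,N)$ of polynomial growth, we may then use Dynkin's formula: the derivative of its mean is the mean of its drift plus its rate-weighted jumps.

### 2.2 Convergence

Define $\Phi=F(w)-F(w^*)+\frac12\|v-w^*\|^2$. We have $L(0)=\Delta$ and $L\ge0$, so strong convexity gives

$$\|w^*\|^2\le2\sigma^2\Delta,\qquad\Phi(0)\le2\sigma^2\Delta.\tag{7}$$

**Theorem 1** *Algorithm 1 satisfies $\mathbb E\Phi(\tau)\le2\sigma^2\Delta e^{-\tau/2}+\sigma^2\epsilon/8$. In particular, its output satisfies $\mathbb E[L(w)-L(w^*)]\le\epsilon/4$.*

*Proof.* Write $\xi_t=\hat G_t-G_t$. By (2) and (5), the jump of $\Phi$ at an update of $t$, multiplied by $\lambda_t$, is at most

$$\frac{-G_t\hat G_t+\frac34\hat G_t^2}{\lambda_t}-\hat G_t(v_t-w_t^*).$$

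The numerator equals $\xi_t\hat G_t-\hat G_t^2/4\le\xi_t^2$, and $\lambda_t\ge2$. Also $-\xi_t(v_t-w^*_t)\le\xi_t^2+(v_t-w_t^*)^2/4$. Hence the jumps contribute at most

$$-\langle G,v-w^*\rangle+\tfrac14\|v-w^*\|^2+\tfrac32\|\xi\|^2 .$$

The drift of $\Phi$ is $\langle G,v-w\rangle+\langle v-w^*,w-v\rangle$. We add the two expressions and use

$$\langle G,w^*-w\rangle\le F(w^*)-F(w)-\tfrac12\|w-w^*\|^2,$$

$$\langle v-w^*,w-v\rangle\le\tfrac12\|w-w^*\|^2-\tfrac12\|v-w^*\|^2.$$

The sum is at most $-\Phi/2+\frac32\|\xi\|^2$. Since $\|\xi\|^2\le(\delta\kappa)^2\le\sigma^2\epsilon/25$, integration gives the first claim. The second follows from the choice of $K$. ∎

### 2.3 Counting the Updates

Theorem 1 fixes the length of the run in artificial time. It remains to bound how often each clock rings.

**Theorem 2** *There are nonnegative vectors $\bar H$ and $\zeta$, with $\sum_t\bar H_t\le\kappa$ and $\|\zeta\|_2\le9\sigma\sqrt\Delta$, such that for every $t$,*

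$$\mathbb EN_t(K)=O\Big(K\sqrt{1+\sigma^2|\tilde P(f_t)|+\bar H_t+\zeta_t}\Big).\tag{8}$$

*If $f_t$ is nonnegative, then*

$$\mathbb EN_t(K)=O\Big(K\sqrt{1+\sigma^2\tilde P(f_t)+\zeta_t}\Big).\tag{9}$$

*Proof.* Define

$$\bar H_t=\frac1K\int_0^K\mathbb EH_t\,d\tau,\qquad\zeta_t=\frac1K\Big(\int_0^K\mathbb E\mu_t\,d\tau+\mathbb E\mu_t(K)\Big).$$

Clearly $\sum_t\bar H_t\le\kappa$. We have $\|\mu\|^2\le\|w\|^2+\|v\|^2\le4\Phi+4\|w^*\|^2$. Theorem 1 and (7) give $\mathbb E\|\mu\|^2\le20\sigma^2\Delta$ at all times. The bound on $\|\zeta\|_2$ follows from Jensen's inequality and the triangle inequality.

Let $r=1+N_t/(\Gamma K)$, so that $1\le r\le a_t\le\rho_t+r$. An update of $t$ raises $r^2$ by at most $3r/(\Gamma K)$. By (3),

$$\frac d{d\tau}\mathbb Er^2\le\frac3K\,\mathbb E\big[\rho_tr+r^2+H_t\big]\le\frac3K\,\mathbb E\Big[\tfrac32r^2+\tfrac12\rho_t^2+H_t\Big].$$

Grönwall's inequality on $[0,K]$ and (4) give

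$$\mathbb Er(K)^2=O\big(1+\sigma^2|\tilde P(f_t)|+\bar H_t+\zeta_t\big).$$

Since $N_t\le\Gamma Kr$, this proves (8).

If $f_t\ge0$, the curvature bound $H_t$ is itself a term of the gradient:

$$G_t=H_t-\sigma^2\tilde P(f_t)+w_t .$$

Applying Dynkin's formula to $v_t$, we get

$$\frac d{d\tau}\mathbb Ev_t=\mathbb E[w_t-v_t-\hat G_t]=\sigma^2\tilde P(f_t)-\mathbb Ev_t-\mathbb E[H_t+\xi_t].$$

Integrate over $[0,K]$, using $v_t(0)=0$, $|v_t|\le\mu_t$ and $H_t+\xi_t\ge H_t/2$. The result is

$$\bar H_t\le2\big(\sigma^2\tilde P(f_t)+\zeta_t\big).$$

Substituting this in (8) gives (9). ∎

Thus the model may overestimate a feature badly at times, but the total excess is limited by the size of $v_t$. The term $\zeta_t$ has a counterpart at the optimum, where $H_t=\sigma^2\tilde P(f_t)-w_t^*$.

Hölder's inequality gives $\sum_t\sqrt{\zeta_t}\le n^{3/4}\|\zeta\|_2^{1/2}$, and $n^{3/4}\sigma^{1/2}\le n+\sigma\sqrt n$. The expected total number of updates is therefore

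$$\tilde O\big(n+\sqrt{n\kappa}\big)\tag{10}$$

in general. For nonnegative features it is

$$\tilde O\Big(\sum_t\sqrt{1+\sigma^2\tilde P(f_t)}+n^{3/4}\sigma^{1/2}\Big).\tag{11}$$

The last term of (11) is dominated by the sum if $\sigma^2\le n$, or if $\tilde P(f_t)\ge1/(\sigma\sqrt n)$ for all $t$.

## 3 The Cost of an Update

SCGIS and CD store all $S_w(x,y)$ and $T_w(x)$, so an update of $t$ costs $O(l_t)$. In Algorithm 1 all these numbers change continuously.

Their motion has a simple form. For $\tau\in[j,j+1]$ with $j$ an integer, let $\theta=1-e^{-2(\tau-j)}$. Between updates of $t$, both $w_t$ and $v_t$ are affine in $\theta$, with slopes

$$\pm\frac{v_t-w_t}{2(1-\theta)}\tag{12}$$

of size at most $e^2\mu_t$. Each $\log S_w(x,y)$ is therefore a line in $\theta$, and an update of $t$ replaces $l_t$ of these lines. We need to maintain the sums of their exponentials.

### 3.1 Moving Sums of Exponentials

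We combine a kinetic tournament (Basch et al., 1999; Agarwal et al., 2008) with polynomial interpolation. Two known facts are used:

- The upper envelope of $m\ge2$ line segments has $O(m\log m)$ vertices. Hart and Sharir (1986) prove a sharper bound.
- Interpolation at $q$ Chebyshev points has Lebesgue constant at most $1+\frac2\pi\log q\le q$.

**Lemma 1** *Let $g_1,\dots,g_k$ be affine functions and $Z(\theta)=\sum_ie^{g_i(\theta)}$. While $\theta$ increases in $[0,1]$, suppose that $U$ replacements of single lines arrive online. Suppose that slopes always differ by at most a known $B\ge2$, and let $\eta\in(0,1/2)$. A data structure can provide the following at the current $\theta$.*

*(a) The value $Z(\theta)$, with relative error at most $\eta$.*

*(b) A distribution $\pi$ with each $\pi_i$ within a factor 2 of $e^{g_i(\theta)}/Z(\theta)$. One can sample from $\pi$ and evaluate any $\pi_i$ exactly.*

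*(c) An affine function within 2 of $\log Z$. It changes only at replacements and at times announced in advance.*

*Up to powers of $\log((k+U)B/\eta)$, each query costs $O(1)$, and both the total maintenance time and the number of changes in (c) are $O(k+U)$.*

*Proof.* Put the lines at the leaves of a balanced binary tree of depth $d=\lceil\log_2k\rceil$. Let $Z_u$ be the sum over the leaves below node $u$.

**Leaders** The leader of $u$ is the line below $u$ that is largest just after the current $\theta$, with ties broken by index. It is the leader of one child. We store it, together with the time at which the leader of the other child would overtake it.

An *event of $u$* is the start, or a replacement or overtaking in the subtree of $u$. Events are handled by walking to the root, and simultaneous ones are handled bottom-up.

An overtaking at $u$ is a vertex of the upper envelope of all segments held below $u$ during the run. Each of the $k+U$ segments belongs to at most $d+1$ nodes. So there are $O((k+U)\log^2(2k+U))$ replacements and overtakings in all. Each is an event of at most $d+1$ nodes.

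**Cells** Suppose that $u$ has an event at $\theta_0$. Let $\theta_1$ be the earliest overtaking now scheduled in its subtree, or 1 if there is none before 1. Let $g$ be its leader. For the current lines,

$$\varphi=Z_ue^{-g}\in[1,k]\quad\text{on }[\theta_0,\theta_1].$$

Cut this interval into cells $J$, each satisfying

$$|J|\le1/B\qquad\text{or}\qquad|J|\le\frac{\operatorname{dist}(J,\{\theta_0,\theta_1\})}{2+\log k}.$$

Cells growing geometrically from both ends achieve this with $O(\log(2k)\log B)$ cells. We claim that on every cell, for every integer $q\ge1$,

$$|J|\,|(\log\varphi)'|\le1,\qquad|J|^q|\varphi^{(q)}|/q!\le k\,2^{1-q}.\tag{13}$$

If $|J|\le1/B$, this follows from $|(\log\varphi)'|\le B$ and $|\varphi^{(q)}|\le kB^q$.

Otherwise, let $h$ be the distance from $J$ to the two ends. The function $\log\varphi$ is convex with values in $[0,\log k]$, so its slope on $J$ is at most $(\log k)/h$ in size. If $g_i-g$ has slope $\gamma$, then $g_i-g\le-|\gamma|h$ on $J$, because it is nonpositive at both ends. The $q$-th derivative of $e^{g_i-g}$ is thus at most $|\gamma|^qe^{-|\gamma|h}\le q!/h^q$ in size. Since $|J|\le h/2$, (13) follows.

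**Interpolation** Each node keeps an estimate $\hat Z_u$ that is valid on a *window*. Leaves are exact. The window of an internal node runs from its last refresh until the end of its current cell or of a child's window, whichever is first.

To refresh $u$, interpolate $(\hat Z_{\rm left}+\hat Z_{\rm right})e^{-g}$ at $q$ Chebyshev points of the new window. Call the polynomial $Q_u$, and set $\hat Z_u=Q_ue^g$. At each event or cell end, we refresh the node concerned and then its ancestors. This costs $O((d+1)q^2)$.

Suppose that both children have relative error at most $\eta'$. By (13), $\varphi$ varies by a factor of at most $e$ on the window, and exact interpolation of $\varphi$ has error at most $k2^{1-q}$. Since $\varphi\ge1$, the relative error at $u$ is at most

$$eq\eta'+k2^{1-q}.$$

By induction, every node has relative error at most $k2^{1-q}(eq)^d$. Some $q=O((d+1+\log(1/\eta))^2)$ makes this at most $\eta/(10(d+1))$. Together with the counts of events and cells, this proves the maintenance bound.

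**Queries** The root gives (a). For (b), descend from the root, choosing each child in proportion to its estimate. The errors at $d$ levels multiply to less than a factor 2. For (c), add to the root's leader the value of $\log(\hat Ze^{-g})$ at the start of the root's window. The first bound in (13) shows that the error stays below 2. ∎

The cost depends only logarithmically on the slopes, and not at all on the intercepts.

### 3.2 Running the Clocks

We cannot afford to track every $H_t$ in (3). Instead we sample a context, then a label, and then a feature of that pair. Let

$$c_0=\frac1{1+\sigma^2},\qquad c(x,y)=c_0+\sum_t\frac{|f_t(x,y)|}{a_t},\qquad V(x)=\sum_yc(x,y)S_w(x,y).$$

For each context, we maintain $T_w(x)$ and $V(x)$ by Lemma 1 with $\eta=\delta/2$. Labels without nonzero features are merged into one line, and contexts without nonzero features are dropped. A binary tree for each pair holds the terms of $c(x,y)$. An update of $t$ changes $O(l_t)$ lines and terms. At integer times we rebuild everything.

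By Lemma 1(c), we know an affine function $\psi_x$ within 4 of $\log(V(x)/T_w(x))$. Give context $x$ a clock of rate

$$u_x=4\sigma^2\tilde P(x)\,e^{4+\lceil\psi_x\rceil}.$$

This rate is between $4$ and $4e^9$ times $\sigma^2\tilde P(x)V(x)/T_w(x)$. Since $V(x)/T_w(x)\in[c_0,1+f^\#]$, it changes only $O(\log(2+\kappa+f^\#))$ times for each affine piece of $\psi_x$.

When the clock of $x$ rings, draw $y$ from the distribution $\pi^x$ that Lemma 1(b) provides for $V(x)$. Then choose $t$ with probability $|f_t(x,y)|/(a_tc(x,y))$. With the remaining probability, discard the ring. Each feature also has a clock of its own, with rate $2a_t$. The total rate of $t$ is

$$\lambda_t=2a_t+\sum_{x,y}u_x\,\pi^x_y\,\frac{|f_t(x,y)|}{a_t\,c(x,y)}.\tag{14}$$

Each summand is between $2$ and $8e^9$ times $\sigma^2\tilde P(x)P_w(y|x)|f_t(x,y)|/a_t$. Hence (3) holds with $\Gamma=8e^9$. Likewise, discarded rings have total rate at most $\Gamma\sigma^2c_0\le\Gamma$.

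When $t$ is chosen, we compute (14) exactly from its $l_t$ nonzeros. We compute $\hat G_t$ from the same nonzeros, using the exact $S_w(x,y)$ and the estimated $T_w(x)$. Its error is at most $\delta H_t$.

The rates $u_x$ and $2a_t$ are piecewise constant. We simulate their clocks by exponential variables, redrawn whenever a rate changes. One priority queue holds all rings and scheduled changes.

**Theorem 3** *With probability at least $1/2$, Algorithm 1 finds $w$ with $L(w)-L(w^*)\le\epsilon$ in time*

$$\tilde O\big(\#\mathrm{nz}+\sqrt\kappa\,\|l\|_2\big).\tag{15}$$

*If all features are nonnegative, the time is also*

$$\tilde O\Big(\sum_tl_t\sqrt{1+\sigma^2\tilde P(f_t)}+\sigma^{1/2}\|l\|_{4/3}\Big).\tag{16}$$

*Proof.* Let $W$ be $\sum_tl_tN_t(K)$ plus the number of discarded rings. We have

$$\sum_tl_t\sqrt{\zeta_t}\le\|l\|_{4/3}\|\zeta\|_2^{1/2},\qquad \|l\|_{4/3}^2\le\#\mathrm{nz}\,\|l\|_2 .$$

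With Theorem 2 and the Cauchy–Schwarz inequality, this gives $\mathbb EW\le W_0$ for an explicit $W_0$ of order (15). For nonnegative features we may also take $W_0$ of order (16).

Stop the run if its count exceeds $4W_0$. Until then, (6) and (12) bound all slopes by a known polynomial in $W_0$, $\sigma$ and $f^\#$. Lemma 1 therefore gives total time $\tilde O(K\,\#\mathrm{nz}+W_0)$.

By Markov's inequality, the run is stopped with probability at most $1/4$. By Theorem 1, the unstopped run has error above $\epsilon$ with probability at most $1/4$. ∎

Repeating the run and keeping the best output reduces the failure probability geometrically.

## 4 Comparison and Lower Bounds

### 4.1 Comparison with Existing Methods

Let $L_t$ be the supremum over $w$ of the $t$-th second derivative of the unregularized loss. Then $L_t\le\sum_x\tilde P(x)\max_y|f_t(x,y)|$, so $\sum_tL_t\le|Y|f^\#$.

| Method | Updates of feature $t$ | Cost of one update |
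|---|---|---|
| Randomized CD | $1+\sigma^2L_t$ | $l_t$ |
| Accelerated CD, implemented directly | $\sqrt{1+\sigma^2L_t}$ | up to $l_t\lvert Y\rvert$ |
| Algorithm 1, nonnegative features | $\sqrt{1+\sigma^2\tilde P(f_t)+\zeta_t}$ | $l_t$, amortized |

Table 1: Work of sequential methods, without logarithmic factors.

Consider the usual features, which pair a binary predicate of $x$ with each label. If the predicate has empirical frequency $\nu$, each of its features has $L_t=\nu/4$. Summing over these features,

$$\sum_t\sqrt{L_t}=\tfrac12|Y|\sqrt\nu,\qquad\sum_t\sqrt{\tilde P(f_t)}\le\sqrt{k\nu},$$

where $k\le|Y|$ is the number of labels seen with the predicate. On every such data set, the coefficient of $\sigma$ in the bound thus falls by a factor of order at least $\sqrt{|Y|}$.

Accelerated methods that visit one of $M$ training samples at a time need $\tilde O(1+\sqrt{\kappa/M})$ passes over the data (Shalev-Shwartz and Zhang, 2016; Allen-Zhu, 2017). This can be smaller than (16) when labels are few and predicates are frequent. With many labels, the comparison can reverse.

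For example, let each sample have $\Theta(1)$ predicates, let each predicate occur in $O(1)$ samples, and put $\sigma^2=CM$. The bounds for sample-wise methods and accelerated CD are then at least of order $1+\sqrt C$ passes. Up to logarithms, (15) gives $1+\sqrt{C/|Y|}$ passes, and (16) gives

$$1+\frac{\sqrt C}{|Y|}+\Big(\frac C{|Y|}\Big)^{1/4}.$$

Here training takes nearly linear time for all $C\le|Y|$.

### 4.2 Lower Bounds

We distinguish two kinds of access to the problem.

- A *probe* of $t$ at $w$ returns $H_t$ and the whole sub-problem $z\mapsto L(w+z\mathbf e_t)-L(w)$. It *activates* $t$ if $\nabla_tL(w)\ne0$.
- A *draw* takes weights $\alpha_t\ge0$, a path $w(\tau)$ and a deadline. It returns the first ring, if any, of independent Poisson clocks with rates $\alpha_tH_t$.

A method is *zero-respecting* if its output and all points used in its probes and draws are supported on features already activated. It may be randomized, and it may evaluate $L$ at such points for free. It is told $\sigma$ and all $l_t$, $L_t$, $\tilde P(f_t)$ and $\tilde P(|f_t|)$.

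Such restrictions, and chain-shaped instances, are standard in lower bounds (Carmon, Duchi, Hinder and Sidford, 2020). Hannah et al. (2019) and Lobanov (2026) use related restrictions for coordinate methods.

Started from zero, GIS, SCGIS, CD in any order, accelerated CD and LBFGS are zero-respecting and need only probes. A gradient counts as $n$ probes. Algorithm 1, with $\Gamma=2$ and exact derivatives, is also zero-respecting. It uses one probe and one draw per update, and at most $K$ further draws.

**Theorem 4** *Let $p\ge1$ be an integer and $\Lambda=\log(2p)$. Let $m_1,\dots,m_s\ge4$ be even, and let $\sigma^2\ge1800\Lambda^2\sum_bm_b^3$. There is a random Maxent problem with $|Y|=2p$, $f^\#=1$ and $n=p\sum_b(m_b+1)$ such that the following holds for every zero-respecting method that reaches accuracy $1/\sigma^2$ with probability at least $1/2$.*

*(a) If it makes no draws, its expected number of probes is at least $\frac p{64}\sum_bm_b^2$.*

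*(b) If $p=1$, the features can be taken nonnegative, and its expected number of probes and draws together is $\Omega\big(\sum_t\sqrt{1+\sigma^2\tilde P(f_t)}\big)$.*

*Proof.* **The problem** There are $s$ blocks, with disjoint features and contexts. We describe a block with parameter $m$, and put $\omega=900m^3\Lambda^2/\sigma^2$.

Its features occupy positions $(i,j)$, with $1\le i\le p$ and layer $0\le j\le m$. Layers $0$ and $m$ are known. The other features are assigned to their positions uniformly at random, independently across blocks.

For each $j=1,\dots,m$ there is a *link* context of weight $\omega/m$. Its labels have the feature vectors $\pm\frac12(\mathbf e_{i,j-1}-\mathbf e_{i,j})$ and are observed equally often. Up to a constant, it contributes

$$\frac\omega m\log\Big(\frac1p\sum_i\cosh\frac{w_{i,j-1}-w_{i,j}}2\Big)\ \ge\ \frac\omega m\Big(\frac{w_{1,j-1}-w_{1,j}}2-\Lambda\Big)_+ .\tag{17}$$

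One more context has weight $\omega$. It has $p$ observed labels with feature vector $\mathbf e_{1,0}/(4m\Lambda)$, and $p$ unobserved labels with no features. With $\beta=w_{1,0}/(4m\Lambda)$, it contributes $\omega\log(1+e^{-\beta})$ up to a constant.

The weights of all blocks sum to at most 1. Any remainder goes to a context with no features.

**Every position $(1,j)$ must be activated** Suppose that $w_{1,j}=0$ for some $j$. Summing (17) up to that layer, the block contributes at least

$$\omega\big[\Lambda(2\beta-1)_++\log(1+e^{-\beta})\big]\ge\omega\log(1+e^{-1/2})>0.47\,\omega .$$

Now set $w_{1,j}=12m\Lambda$ for all $j$, and set the other weights of the block to zero. Including the regularizer, this contributes at most

$$\omega\log(1+e^{-3})+90m^3\Lambda^2/\sigma^2<0.15\,\omega .$$

The difference exceeds $1/\sigma^2$. Since $L$ is a sum over blocks, a successful output has $w_{1,j}\ne0$ for all $j$ in every block.

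**Proof of (a)** Fix a block, and reveal all other blocks. Suppose that its weights are supported on $(1,0),\dots,(1,j-1)$. By the form of (17), the derivative vanishes at every other position except possibly $(1,j)$. So only the positions $(1,j)$ are ever activated, and they are activated in order.

Call the search for $(1,j)$ phase $j$. At its start, reveal layers $0,\dots,j-1$.

During phase $j$, all features in layers $j+1,\dots,m-1$ give the same answer to a probe, since both their contexts have uniform model probabilities. All hidden features also have the same statistics $l_t$, $L_t$, $\tilde P(f_t)$ and $\tilde P(|f_t|)$. Values of $L$ and probes of revealed features depend only on what has been revealed.

Hence everything learned before phase $j$ is determined by the revealed layers and the method's randomness. At the start of the phase, the $p(m-j)$ hidden features are still uniformly arranged. Until the feature at $(1,j)$ is probed in this phase, it is uniform among the hidden features not yet probed in this phase.

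For $1\le j\le m/2$, the phase therefore ends within $pm/8$ probes of the block with probability at most $1/4$. It ends with probability at least $1/2$, so its expected number of probes is at least $pm/32$. Summing over these phases and over the blocks proves (a).

**Proof of (b)** Let $p=1$. In link $j$, add $\frac12(\mathbf e_{1,j-1}+\mathbf e_{1,j})$ to both labels. This leaves $L$ unchanged and makes the features nonnegative, and the proof of (a) still applies. Now $\tilde P(f_t)\le\omega/m$ throughout the block. Therefore

$$\sum_t\sqrt{1+\sigma^2\tilde P(f_t)}=O\Big(\sum_bm_b^2\Big).$$

We simulate draws by probes. The rates of revealed features are known. A hidden feature has $H_t\le2\sigma^2\omega/m$. Run its clock at rate $2\alpha_t\sigma^2\omega/m$, probe it at each ring, and accept the ring with probability $H_t/(2\sigma^2\omega/m)$.

If such a probe does not activate the feature, then $H_t=\sigma^2\tilde P(f_t)=\sigma^2\omega/m$, and the draw ends with probability $1/2$. At most $n$ probes activate a new feature. So a method with $R$ expected probes and draws yields one with no draws and at most $2R+n$ expected probes.

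Also $R\ge n/2$, since a successful run activates every feature. Part (a) gives $4R\ge\sum_bm_b^2/64$, which proves (b). ∎

Part (b) shows that the leading term of (11) cannot be improved in this class. Now take all $m_b=m$ and the smallest permitted $\sigma$. The bound in (a) becomes

$$\Omega(nm)=\Omega\Big(\frac{\sqrt{n\kappa|Y|}}{\log|Y|}\Big).$$

This has three consequences on these problems.

- For two labels, the bounds (10) and (11) are optimal up to logarithms, even among zero-respecting methods that make draws.
- Without draws, standard accelerated CD is optimal up to logarithms in this class, since it needs $\tilde O(n+\sqrt{n\kappa|Y|})$ probes.
- For $p=m^2$, Algorithm 1 needs $\tilde O(n)$ updates, while every zero-respecting method without draws needs $\Omega(n\sqrt{|Y|})$ probes.

A probe already returns the exact sub-problem, so no tighter approximate function can close the last gap.

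## 5 Conclusions

Sequential Maxent training can be accelerated while keeping, up to logarithms, the cheap updates of SCGIS and CD. For nonnegative features, the leading term of the work is set by the empirical feature means. In the number of updates, this term is the best possible for zero-respecting methods. With many labels and signed features, sampling from the current model gives a gain that no choice of approximate function provides.

The results are asymptotic and assume real arithmetic. The constants and logarithmic factors in Section 3 are large, and we have not run experiments. We have also not proved that the last term of (11) is necessary.
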